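# A short proof of the Chen–Ding bound for greedy generalized set covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ding studied a partial covering problem in which the cost of a solution is the weight of a union of sets. They bounded the approximation ratio of a greedy algorithm in terms of the weight to be covered and the smallest positive element weight. We derive their bound, with the same constants and no added hypothesis, by summing one inequality over the iterations of the algorithm. The proof uses no normalization, minimal counterexample or auxiliary instance. A single family of examples shows that the bound is asymptotically sharp for every fixed positive covering fraction.

**Keywords:** Partial set cover, Greedy algorithm, Approximation ratio.

## 1 Introduction

This note gives a direct proof of the main result of Chen and Ding [1], a performance guarantee for their greedy algorithm **GSCA**. The guarantee is Theorem 1 below, and its sharpness is Theorem 2.

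We keep the notation of [1]. The union of a family $\mathcal X$ of sets is written $\overline{\mathcal X}$. For a real function $f$ and a finite subset $X$ of its domain, $f(X)$ means $\sum_{x\in X}f(x)$.

Take finite sets $S$ and $W$ with nonnegative weight functions $d:S\to R_+$ and $c:W\to R_+$. Let $\mathcal S=\{S_1,\dots,S_n\}$ and $\mathcal W=\{W_1,\dots,W_n\}$ be indexed families of subsets of $S$ and $W$, respectively, and let $\lambda\in[0,1]$. A subfamily $\mathcal A\subseteq\mathcal S$ is a *$\lambda$-$d$-cover* if $d(\overline{\mathcal A})\ge\lambda d(\overline{\mathcal S})$. Its *cost* is $c(\mathcal W(\mathcal A))$, where $\mathcal W(\mathcal A)=\bigcup\{W_i:S_i\in\mathcal A\}$.

**Generalized set covering problem (GSCP):** *Given $I=(S,W,\mathcal S,\mathcal W,d,c,\lambda)$, minimize the cost over all $\lambda$-$d$-covers.*

If the sets $W_i$ are pairwise disjoint, the cost is additive. For additive costs, logarithmic greedy guarantees go back to Johnson [5], Lovász [6] and Chvátal [3] for set cover, to Wolsey [9] for submodular cover, and to work on partial cover such as that of Slavík [7]. Greedy covering with submodular costs was analyzed by Wan, Du, Pardalos and Wu [8] and by Crawford, Kuhnle and Thai [4]. Their algorithm ranks a set using its stand-alone cost, whereas **GSCA** uses its marginal cost, and their ratios depend on a curvature parameter of the cost function. GSCP also contains the Minimum $k$-Union problem [2], in which the $S_i$ are distinct singletons and all weights are 1.

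Write $Opt(I)$ for the least cost of a $\lambda$-$d$-cover, and $GSCA(I)$ for the cost of the greedy output. Let $d_{min}$ be the least positive value of $d$ on $\overline{\mathcal S}$, and put

$$\sigma(I)=\begin{cases}1+\lambda d(\overline{\mathcal S})/d_{min}&\text{if }\lambda\in[0,1),\\ d(\overline{\mathcal S})/d_{min}&\text{if }\lambda=1.\end{cases}$$

If $d$ vanishes on $\overline{\mathcal S}$, the quotient $d(\overline{\mathcal S})/d_{min}$ is read as 1.

**Theorem 1** (Chen and Ding [1]). *Every instance $I$ of GSCP satisfies $GSCA(I)\le\sigma(I)\cdot Opt(I)$, however the algorithm breaks ties.*

**Remark 1.** The only earlier proof known to us is the one in [1]. It makes five preliminary reductions and then takes a minimal counterexample. After deleting the first greedy set, it builds a smaller instance with a new value of $\lambda$, checks that the algorithm repeats its run there, and transfers the bound back.

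Our proof starts from the comparison behind inequality (2) of [1], which treats the first iteration under those reductions. We put that comparison in a form valid in every iteration, including the last, against one fixed optimal solution. All the steps just listed then become unnecessary. The ingredients are standard: charging each iteration for the coverage it gains is the method of [3, 5, 6], and bounding the cost of one member of an optimal solution by the whole optimum is the folklore argument for a factor $k$ in Minimum $k$-Union.

**Theorem 2** (compare [1, Theorem 2]). *For each fixed $\lambda\in(0,1]$,*

$$\sup_I\frac{GSCA(I)}{\sigma(I)\cdot Opt(I)}=1,$$

*where $I$ ranges over the instances with this $\lambda$ and with $Opt(I)>0$. Instances with $d\equiv1$ suffice.*

**Remark 2.** The value $\lambda=0$ is omitted because both costs are then zero. If $\lambda=1$, or if $\lambda$ may vary in $(0,1)$ as it does in the proof in [1], instances with three elements and five sets already give the supremum 1.

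Section 2 recalls the algorithm, Section 3 contains the proofs, and Section 4 records two further consequences of the argument.

## 2 Algorithm GSCA

Let $T=\lambda d(\overline{\mathcal S})$ be the weight that must be covered. Suppose that the family $\mathcal A$ chosen so far leaves a positive *deficit* $r=T-d(\overline{\mathcal A})$. For $S_j\in\mathcal S-\mathcal A$, put

$$S'_j=S_j-\overline{\mathcal A},\qquad W'_j=W_j-\mathcal W(\mathcal A).$$

Adding $S_j$ has *marginal cost* $c(W'_j)$. Its *progress* and *average cost* are

$$p(j)=\min\{d(S'_j),\,r\},\qquad ac(j)=c(W'_j)/p(j),$$

with $ac(j)=\infty$ when $p(j)=0$. Since $d(\overline{\mathcal A}\cup S'_j)=d(\overline{\mathcal A})+d(S'_j)$, this agrees with the three-case definition of $ac(j)$ in [1].

**GSCA** $(\mathcal S,\mathcal W,d,c,\lambda)$:

*Step 0.* Start with $\mathcal A=\varnothing$.

*Step 1.* If $d(\overline{\mathcal A})\ge T$, return $\mathcal A$. Otherwise choose any $S_j\in\mathcal S-\mathcal A$ of least average cost.

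*Step 2.* Add $S_j$ to $\mathcal A$ and go to Step 1.

**Proposition.** *Every chosen set has positive progress, and* **GSCA** *returns a $\lambda$-$d$-cover after at most $n$ iterations.*

**Proof.** While $r>0$ we have $d(\overline{\mathcal A})<d(\overline{\mathcal S})$, so some unchosen set has positive progress. The least average cost is therefore finite, and the chosen set has positive progress too. No set is chosen twice, and the stopping condition is the definition of a $\lambda$-$d$-cover. ∎

## 3 Proofs of the theorems

**Proof of Theorem 1.** If $T=0$, the output is empty and costs nothing. Otherwise, let the algorithm run for $m$ iterations, and let $c_t$ and $p_t>0$ be the marginal cost and the progress of the set chosen in iteration $t$. The deficit starts at $T$, drops by $p_t$ in each iteration $t<m$, and equals $p_m$ at the start of iteration $m$. Hence

$$c_1+\dots+c_m=GSCA(I),\qquad p_1+\dots+p_m=T. \tag{1}$$

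Fix an optimal solution $\mathcal K$. At the start of iteration $t$ we have $d(\overline{\mathcal A})<T\le d(\overline{\mathcal K})$, so some $S_k\in\mathcal K$ contains an uncovered element of positive weight. This set is available to the algorithm. It satisfies $c(W'_k)\le Opt(I)$, because $W'_k\subseteq\mathcal W(\mathcal K)$. It also satisfies $p(k)\ge\min\{d_{min},p_t\}$, because $d(S'_k)\ge d_{min}$ and $r\ge p_t$. The greedy rule gives $c_t/p_t\le ac(k)$, and so

$$c_t\ \le\ \frac{p_t\cdot Opt(I)}{\min\{d_{min},p_t\}}\ =\ \max\Big\{1,\frac{p_t}{d_{min}}\Big\}\cdot Opt(I). \tag{2}$$

If $t<m$, then $p_t$ is the entire weight newly covered in iteration $t$. The same holds for $t=m$ when $\lambda=1$, since $r$ is then the weight of all uncovered elements of $\overline{\mathcal S}$. In these cases $p_t\ge d_{min}$, so the maximum in (2) equals $p_t/d_{min}$. In the one remaining case, $t=m$ and $\lambda<1$, the maximum is at most $1+p_m/d_{min}$. Summing (2) over $t$ and using (1) gives $GSCA(I)\le\sigma(I)\cdot Opt(I)$. ∎

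The following family supplies all the lower bounds.

**Example 1.** Take $\lambda\in(0,1]$, an integer $N$ with $\lambda N\ge2$, and $0<\varepsilon<1$. Let $S=\{1,\dots,N\}$ with $d\equiv1$. Let $W=\{0,1,\dots,N\}$ with $c(0)=1+\varepsilon$ and $c(i)=1$ for $i\ge1$. The family $\mathcal S$ has two kinds of members:

- the *singletons* $\{i\}$, for $1\le i\le N$, each paired with $\{0\}\subseteq W$;
- the *segments* $\{1,\dots,i\}$, for $2\le i\le N$, each paired with $\{1,\dots,i\}\subseteq W$.

The singletons together cover $S$ at cost $1+\varepsilon$, and no nonempty subfamily is cheaper. Thus $Opt(I)=1+\varepsilon$.

The algorithm, however, never takes a singleton. Suppose that it has taken none so far and that $r>0$. Then every singleton has average cost at least $(1+\varepsilon)/\min\{1,r\}$, while some segment has average cost $1/\min\{1,r\}$. In the first iteration, where $r\ge2$, that segment is $\{1,2\}$. In a later iteration $\overline{\mathcal A}=\{1,\dots,i\}$ for some $i<N$, and that segment is $\{1,\dots,i+1\}$.

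The output therefore consists of segments, so its cost equals the number of elements it covers. Consequently

$$GSCA(I)\ge\lceil\lambda N\rceil,\qquad Opt(I)=1+\varepsilon. \tag{3}$$

**Proof of Theorem 2.** The supremum is at most 1 by Theorem 1. In Example 1 we have $\sigma(I)\le1+\lambda N$, so (3) gives

$$\frac{GSCA(I)}{\sigma(I)\cdot Opt(I)}\ge\frac{\lambda N}{(1+\lambda N)(1+\varepsilon)}.$$

The right side tends to 1 as $N\to\infty$ and $\varepsilon\to0$. ∎

For Remark 2, take $N=3$ and either $\lambda=1$ or $\lambda=(2+\varepsilon)/3$. In both cases $GSCA(I)\ge3$, while $\sigma(I)\cdot Opt(I)\to3$ as $\varepsilon\to0$. The second choice also shows that no smaller constant can replace the additive 1 in $\sigma(I)$ for all $\lambda<1$.

We have not reused the examples given for $\lambda<1$ in [1], because they need a correction as printed. In the notation used there, the first iteration compares a singleton of average cost $1+\varepsilon$ with the whole ground set, of average cost $m/(m-\frac12)$ or $m/(m-1+\varepsilon)$. For fixed $m$ and small $\varepsilon$ the singleton wins, and the algorithm goes on to return the optimum. Example 1 above establishes the conclusions those examples were meant to show.

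## 4 Concluding Remarks

### 4.1 Possible Improvements

The proof of Theorem 1 gives slightly more than the statement, in two ways.

First, suppose that $T>0$ and that every weight $d(x)$ is an integer multiple of $d_{min}$. Then $p_t/d_{min}$ is a positive integer for $t<m$, and $\max\{1,p_m/d_{min}\}\le\lceil p_m/d_{min}\rceil$. Summing (2) gives

$$GSCA(I)\le\lceil T/d_{min}\rceil\cdot Opt(I).$$

For $d\equiv1$ and $|\overline{\mathcal S}|=N$ with $\lambda N\ge2$, this and (3) show that the supremum of $GSCA(I)/Opt(I)$ is exactly $\lceil\lambda N\rceil$.

Second, the cost need not be the weight of a union. Let $C$ be any nondecreasing function on the subfamilies of $\mathcal S$ with $C(\varnothing)=0$ and $C(\mathcal A\cup\mathcal B)\le C(\mathcal A)+C(\mathcal B)$. Run the algorithm with the marginal costs $C(\mathcal A\cup\{S_j\})-C(\mathcal A)$. The chosen marginal costs still sum to the cost of the output, and every member $S_k$ of an optimal solution $\mathcal K$ satisfies

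$$0\le C(\mathcal A\cup\{S_k\})-C(\mathcal A)\le C(\{S_k\})\le C(\mathcal K).$$

No other property of the cost was used, so Theorem 1 holds for $C$ as well.

### 4.2 Conclusion

The Chen–Ding bound follows from one observation: until the target is reached, an optimal solution always offers a set that covers new weight at least $d_{min}$ for a marginal cost of at most $Opt(I)$. The algorithm therefore pays at most $Opt(I)/d_{min}$ per unit of progress. The only possible exception is a final step with progress below $d_{min}$, which costs at most $Opt(I)$ and cannot occur when $\lambda=1$.
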